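# A REDUCED DIMENSION PATH FOLLOWING METHOD FOR SINGULAR ROOTS, WITH SHARP MEAN STEP BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve $F(x)=0$ by following the curve of the Newton homotopy. The mapping $F:R^n\to R^n$ is proper, $DF$ has a known Lipschitz constant, and $\det DF\ge0$ where $\|F\|$ is large. We give an explicit step rule, with no corrector loop, under which $F(x_j)\to0$ from almost every nonsingular starting point in that region. The roots may be singular and need not be isolated. Suppose the direction of $F(x_0)$ is random with bounded density, and $DF$ has corank at most $k$ at the roots, $1\le k\le n$. Then the mean number of steps needed to reach residual $\varepsilon$ is $O(\varepsilon^{-k/2})$, whatever the length and conditioning of the curves. For every $k$ this order is optimal in the worst case over $F$, among all randomized algorithms that learn $F$ through its values and derivatives and must return an approximate root near the curve.

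## §1. Introduction

Let $F:R^n\to R^n$, $n\ge2$. A classical way to solve $F(x)=0$ from a distant point $x_0$ is to follow the curve on which $F(x)$ is a positive multiple of $F(x_0)$. Under a boundary condition, this curve leads to the roots for almost every $x_0$ [2, 3, 4].

Zhang and Feng [1] followed the curve through the singularities of $DF$ without a corrector loop. Their main result, [1, Theorem 4.4], is that this reduced dimension method converges. It assumes nonsingular roots, and its proof uses that the curve has finitely many turning points. The parameters of the method depend on the length and conditioning of the unknown curve, and the number of steps is not estimated.

We keep the form of their step and change its length. Assume that $F$ is proper, that $DF$ has Lipschitz constant $K$, and that $\det DF\ge0$ where $\|F\|$ is large. Start at a nonsingular point of that region. Theorems 4.4 and 5.1 give the following.

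(i) The method needs only $K$, and uses one evaluation of $F$ and $DF$ per step. It converges quadratically in the situation of [1]. With no assumption on the roots or turning points, $F(x_j)\to0$ for almost every start.

(ii) Let the direction of $F(x_0)$ have a bounded density. If the roots have corank at most $k$, $1\le k\le n$, the mean number of steps to residual $\varepsilon$ is $O(\varepsilon^{-k/2})$. The case $k=n$ puts no restriction on the roots.

(iii) For each $k$, no randomized algorithm based on evaluations has a better worst-case order, if it must return a point of residual at most $\varepsilon$ within $(\varepsilon/K)^{1/2}$ of the curve, as ours does.

Algorithms that converge from almost every start go back to Hirsch and Smale [3]; for predictor-corrector methods see [5]. Shub [6] bounded the number of steps by the integral of a condition number along the path. Later bounds of this kind are in [7, 8], and [9] treats folds in terms of the length and a smallest singular value. Such bounds depend on the conditioning of the particular path.

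For complex polynomial systems this dependence is removed by averaging over the system with the coarea formula [10]. Closest to (ii) is the work of Kim, Martens and Sutherland [11], who fix a complex polynomial in one variable with simple roots and average over the start. Schleicher [12] allows multiple roots of such polynomials by an area argument. For general smooth maps, Renegar [13] estimated the expected number of simplicial pivots per unit length of a regular curve. We know of no earlier bound for following the Newton curve of a general real map that is free of both its length and its conditioning.

We borrow the condition integral from [6] and its averaging from [10]. Replacing $F$ by its Taylor polynomial on small balls is the method of Yomdin's quantitative Sard theorem [14]. Sums of covering numbers over dyadic scales are familiar from subdivision methods [15]. The example in §5 combines a winding tube, as in [16], with the usual hidden-bump argument [17]. The new point is a step length that is safe at turning points and whose reciprocal has a bounded coarea integral on each such ball.

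Norms are Euclidean, $B(x,r)$ is a closed ball, $d(x,S)$ is the distance to a set, and $\omega_n$ is the volume of the unit ball. We write $A^+$ for the pseudo-inverse and $\sigma_1(x)\ge\dots\ge\sigma_n(x)$ for the singular values of $DF(x)$. Further,

$$f=F_1,\qquad G=(F_2,\dots,F_n)^T,\qquad S_r=\{x;\ \|F(x)\|\le r\},\qquad Z=S_0 .$$

Arithmetic is exact.

## §2. The Basic Curve and Its Condition Length

We assume throughout that, for some $K,\bar M>0$:

(A1) $\|DF(x)-DF(y)\|\le K\|x-y\|$ for all $x,y$;

(A2) $F$ is proper;

(A3) $\det DF(x)\ge0$ whenever $\|F(x)\|\ge\bar M$.

Starting points are taken from

$$X=\{x;\ \|F(x)\|>\bar M,\ \det DF(x)>0\}.$$

All three assumptions are made in [1]. There $\{\det DF=0\}$ is also assumed to be a null set, in which case $X$ is almost all of $\{\|F\|\ge\bar M\}$.

Fix $x_0\in X$. After multiplying $F$ by a matrix in $SO(n)$, we may assume $f(x_0)>0$ and $G(x_0)=0$. Put

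$$\Omega=\{x;\ f(x)>0,\ \operatorname{rank}DG(x)=n-1\}.$$

Where $DG$ has rank $n-1$, let $u(x)$ be the unit vector with $DG\,u=0$ and $\det\binom{u^T}{DG}<0$. Regard $Df$ as a row, and set

$$\gamma=\|DG^+\|,\quad b=Df\,u,\quad q=Df\,DG^+,\quad \kappa=(1+\|q\|^2)^{1/2},\quad J=\det(DG\,DG^T)^{1/2}.$$

Since $uu^T+DG^+DG=I$,

$$Df=bu^T+q\,DG,\qquad \det DF=-bJ. \tag{2.1}$$

The field $u$ is a normalized vector of minors of $DG$, so it is locally Lipschitz. The *basic curve* $C(x_0)$ is the maximal forward solution in $\Omega$ of

$$\dot x(s)=u(x(s)),\qquad x(0)=x_0,\qquad 0\le s<L\le\infty .$$

We say that it *ends at* $x^*$ if $L<\infty$ and $x(s)\to x^*$ as $s\to L$. Under the hypotheses of [1], it is the curve considered there and ends at a nonsingular root.

**Lemma 2.1.** *The map $s\mapsto x(s)$ is injective. Moreover $G(x(s))=0$ and $0<f(x(s))<f(x_0)$ for $0<s<L$.*

*Proof.* $G$ is constant along the curve. By (2.1), $df/ds=-\det DF/J$. This is negative at $s=0$ and nonpositive whenever $f\ge\bar M$. So $f$ at once falls to a value in $(\bar M,f(x_0))$, and it cannot rise above such a value afterwards. If $x(s_1)=x(s_2)$ with $s_1<s_2$, uniqueness of solutions gives $x(s_2-s_1)=x_0$, which is impossible. ∎

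On $\Omega$ define

$$\mu=\max\Big\{K\gamma,\ \Big(\frac{K\kappa}{f}\Big)^{1/2},\ \frac{|b|}{f}\Big\},\qquad \tau=\frac{\theta}{\mu},\qquad\theta=\frac1{20}. \tag{2.2}$$

The function $\mu$ is continuous, and is finite at turning points, where $b=0$. The quantities $u$, $\mu$, $J$ and $DG^+G$ are the same for all rotations that take $F(x_0)$ to the positive first axis. By definition,

$$K\gamma\tau\le\theta,\qquad K\kappa\tau^2\le\theta^2f,\qquad |b|\tau\le\theta f, \tag{2.3}$$

and at least one of these is an equality.

Call $x\in\Omega$ *admissible* if $\|G(x)\|\le K\tau(x)^2$. As $\kappa\ge1$, an admissible point satisfies

$$\|F\|\le(1+\theta^2)f,\qquad \tau\le\theta(\|F\|/K)^{1/2}. \tag{2.4}$$

In the next two lemmas, quantities without an argument are evaluated at $x$.

**Lemma 2.2.** *Let $x$ be admissible and $z\in B(x,2\tau)$. Then $DG(z)$ has rank $n-1$ and $u^Tu(z)\ge0.99$. If also $\|G(z)\|\le K\tau^2$, then $z\in\Omega$ and*

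$$|f(z)-f|\le0.11f,\qquad \tfrac45\mu\le\mu(z)\le\tfrac54\mu . \tag{2.5}$$

*Proof.* We have $\|DG(z)-DG\|\le2K\tau\le0.1/\gamma$, and $1/\gamma$ is the least singular value of $DG$. So $DG(z)$ has full rank and

$$\gamma/1.1\le\gamma(z)\le\gamma/0.9 .$$

From $\|DG(z)u\|\le2K\tau$ we get

$$\|DG(z)^+DG(z)u\|\le\tfrac19,\qquad \|u^TDG(z)^+\|=\|(DG(z)DG(z)^T)^{-1}DG(z)u\|\le2K\tau\gamma(z)^2. \tag{2.6}$$

The first inequality gives $|u^Tu(z)|\ge0.99$. The sign is positive by continuity on the ball.

Now let $\|G(z)\|\le K\tau^2$. The row $\lambda=(1,-q)$ has norm $\kappa$, and $\lambda DF(x)=bu^T$ by (2.1). Taylor's formula for $\lambda F=f-qG$, with $q$ fixed, gives

$$|f(z)-f|\le2|b|\tau+2K\kappa\tau^2+\|q\|\,\|G(z)-G\|\le(2\theta+4\theta^2)f=0.11f .$$

In particular $z\in\Omega$. We also have

$$Df(z)=q\,DG(z)+bu^T+e,\qquad e=\lambda(DF(z)-DF(x)),\qquad \|e\|\le2K\kappa\tau .$$

Multiplying on the right by $u(z)$ yields

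$$|b(z)-b|\,\tau/f\le0.01\theta+2\theta^2=0.11\theta .$$

Multiplying by $DG(z)^+$ yields $q(z)-q=(bu^T+e)DG(z)^+$. Hence, by (2.6),

$$|\kappa(z)-\kappa|\frac{K\tau^2}{f}\le\frac{2(K\gamma\tau)^2}{0.81}\cdot\frac{|b|\tau}{f}+\frac{2K\gamma\tau}{0.9}\cdot\frac{K\kappa\tau^2}{f}\le5\theta^3=\frac{\theta^2}4 .$$

So the three terms of $\mu(z)$, divided by $\mu=\theta/\tau$, are at most

$$1/0.9,\qquad (1.25/0.89)^{1/2},\qquad 1.11/0.89,$$

respectively. Each of these is below $5/4$. A term for which (2.3) is an equality is, after the same division, at least

$$1/1.1,\qquad (0.75/1.11)^{1/2},\qquad 0.89/1.11,$$

respectively. Each of these exceeds $4/5$. ∎

**Lemma 2.3.** *Let $x$ be admissible. For $|t|\le3\tau/2$ there is exactly one $y(t)\in B(x,2\tau)$ with $G(y(t))=0$ and $u^T(y(t)-x)=t$. It satisfies*

$$\|y(t)-x-tu\|\le0.15\tau .$$

*As $t$ increases, $y(t)$ runs forward along a trajectory of the field $u$ in $\Omega$.*

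*Proof.* The disc $\{w\perp u;\ \|tu+w\|\le2\tau\}$ has radius greater than $\tau$. Consider on it the map

$$\Psi(w)=w-DG^+G(x+tu+w).$$

Its fixed points correspond to the zeros of $G$. Since $DG^+DG(tu+w)=w$, Taylor's formula gives

$$\|\Psi(w)\|\le\gamma(\|G\|+2K\tau^2)\le0.15\tau .$$

Also $\Psi(w)\perp u$, and $\Psi$ has Lipschitz constant at most $2K\gamma\tau\le0.1$. The contraction principle gives existence, uniqueness and the estimate.

By Lemma 2.2 and the implicit function theorem, $y$ is a $C^1$ curve in $\Omega$ with $y'=u(y)/(u^Tu(y))$. The denominator is positive. ∎

We write $\pi(x)=y(0)$. Clearly $x_0$ is admissible and $\pi(x_0)=x_0$.

Define the *condition length above level* $\varepsilon$ by

$$\mathcal L_\varepsilon(x_0)=\int_{\{s;\ f(x(s))>\varepsilon\}}\mu(x(s))\,ds .$$

It can be infinite for particular $x_0$. To estimate its mean, put $\Phi=F/\|F\|$. Call a random point $x_0$ an *$(M,\Lambda)$-start* if it lies in $X\cap S_M$ and the law of $\Phi(x_0)$ is at most $\Lambda$ times the uniform probability on the unit sphere. Here $\Phi$ refers to the original coordinates.

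For example, a uniform point of any closed ball in $X$ is an $(M,\Lambda)$-start for some $M,\Lambda$. Indeed $F$ is a local diffeomorphism on $X$, so $F(x_0)$ has a bounded density with bounded support.

Let $\nu(r)$ be the least number of balls of radius $(r/K)^{1/2}$ that cover $S_r$. It is finite by (A2).

**Theorem 2.4.** *For an $(M,\Lambda)$-start and $\varepsilon>0$,*

$$\mathbb E\,\mathcal L_\varepsilon(x_0)\le\frac{7^n\Lambda}{n}\sum_{i\ge0,\ 2^{-i}M>\varepsilon}\nu(2^{-i}M). \tag{2.7}$$

*For almost every $x_0\in X$, $\mathcal L_\varepsilon(x_0)<\infty$ for all $\varepsilon>0$.*

*Proof.* Let $W$ be the set where $\varepsilon<\|F\|\le M$ and $D\Phi$ has rank $n-1$. At $x\in W$, define $\mu$ and $J$ using a rotation that takes $F(x)$ to the positive first axis. On a basic curve this agrees with the earlier definition. In these coordinates $D\Phi(x)=\|F\|^{-1}\binom{0}{DG}$, so the normal Jacobian of $\Phi$ is $J/\|F\|^{n-1}$.

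Let $I(v)$ be the integral of $\mu$ over $W\cap\Phi^{-1}(v)$ with respect to length. By Lemma 2.1, $\mathcal L_\varepsilon(x_0)\le I(\Phi(x_0))$ for $x_0\in X\cap S_M$. The coarea formula [18, Theorem 3.1] states that

$$\int_{\|v\|=1}I(v)\,dv=\int_W\frac{\mu J}{\|F\|^{n-1}}\,dx. \tag{2.8}$$

We first bound the integrand. The product $\gamma J$ omits the least singular value of $DG$, so

$$\gamma J\le\sigma_1\cdots\sigma_{n-2}.$$

On $u^\perp$ we have $DF=\binom qI DG$. Thus $DF$ multiplies $(n-1)$-dimensional volume in $u^\perp$ by $\det(I+q^Tq)^{1/2}J=\kappa J$, and

$$\kappa^{1/2}J\le\kappa J\le\sigma_1\cdots\sigma_{n-1}.$$

Finally $|b|J=\sigma_1\cdots\sigma_n$ by (2.1). Applying these to the three terms of $\mu$, we obtain

$$\frac{\mu J}{\|F\|^{n-1}}\le P(x):=\|F\|^{-n}\prod_{l=1}^n\big(\sigma_l^2+K\|F\|\big)^{1/2}. \tag{2.9}$$

No inverse of a singular value remains.

Next fix $r>0$ and a point $c$. Let $V$ be the part of $B(c,(r/K)^{1/2})$ where $r/2<\|F\|\le r$, and put $H=DF(c)^TDF(c)+KrI$. On $V$ we have $\sigma_l(x)\le\sigma_l(c)+(Kr)^{1/2}$, so $\sigma_l(x)^2+Kr\le3(\sigma_l(c)^2+Kr)$. Therefore

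$$P(x)\le(2/r)^n3^{n/2}(\det H)^{1/2}\quad\text{on }V.$$

If $c+\xi\in V$, then $\|F(c)+DF(c)\xi\|\le3r/2$, and hence

$$\|F(c)+DF(c)\xi\|^2+Kr\|\xi\|^2\le4r^2 .$$

The left side is a nonnegative quadratic polynomial with quadratic part $\xi^TH\xi$. So $V$ lies in an ellipsoid of volume at most $\omega_n(2r)^n(\det H)^{-1/2}$. The determinants cancel:

$$\int_VP\,dx\le(4\sqrt3)^n\omega_n\le7^n\omega_n .$$

It follows that the shell $r/2<\|F\|\le r$ contributes at most $7^n\omega_n\nu(r)$ to (2.8). Sum over $r=2^{-i}M>\varepsilon$, divide by the area $n\omega_n$ of the sphere, and multiply by $\Lambda$. This proves (2.7).

In particular $I(v)<\infty$ for almost every $v$. As $F$ is a local diffeomorphism on $X$, the inverse image under $\Phi$ of a null set meets $X$ in a null set. Letting $M$ and $1/\varepsilon$ run through the positive integers proves the last assertion. ∎

## §3. Algorithm

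The method combines the reduced dimension step of [1], now of tangential length $\tau$, with the Kantorovich test. Put

$$h(x)=K\|DF(x)^{-1}\|^2\|F(x)\|,$$

with $h(x)=\infty$ if $DF(x)$ is singular.

**Reduced Dimension Method with Explicit Steps.** Given $K$ and $x_0\in X$, rotate $F$ once as in §2. For $j=0,1,2,\dots$ do one of the following.

*Step 1.* If $h(x_j)\le1/8$, set

$$x_{j+1}=x_j-DF(x_j)^{-1}F(x_j).$$

*Step 2.* Otherwise, with $\tau$ from (2.2), set

$$x_{j+1}=x_j-DG(x_j)^+G(x_j)+\tau(x_j)u(x_j).$$

An iteration uses one evaluation of $F$ and $DF$, and no step is rejected or repeated. We study the infinite sequence and put

$$N_\varepsilon(x_0)=\#\{j;\ \|F(x_j)\|>\varepsilon\}.$$

If the method is stopped at the first iterate with $\|F(x_j)\|\le\varepsilon$, it makes at most $N_\varepsilon+1$ evaluations.

## §4. Convergence and the Number of Steps

We first show that each use of Step 2 consumes a fixed amount of condition length.

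**Lemma 4.1.** *Let $x$ be admissible, and let $x^+$ be obtained from it by the formula of Step 2. Then $x^+$ is admissible, and a forward arc $\Gamma\subset\Omega$ of the field $u$ leads from $\pi(x)$ to $\pi(x^+)$. Moreover*

$$\int_\Gamma\mu\,ds\ge\frac1{32},\qquad \|F\|\ge\tfrac12\|F(x)\|\ \text{ on }\Gamma .$$

*Proof.* The vector $DG^+G$ is orthogonal to $u$ and has norm at most $\theta\tau$. The linearization of $G$ at $x$ vanishes at $x^+$, so

$$\|G(x^+)\|\le\tfrac12K(1+\theta^2)\tau^2<0.51K\tau^2 .$$

By Lemma 2.2, $x^+\in\Omega$ and $0.8\tau\le\tau(x^+)\le1.25\tau$. Since $0.51<0.8^2$, the point $x^+$ is admissible.

Lemma 2.3 at $x^+$ gives $\|\pi(x^+)-x^+\|\le0.2\tau$. Thus $\pi(x^+)\in B(x,2\tau)$, and $t=u^T(\pi(x^+)-x)$ lies in $[0.8\tau,1.2\tau]$. By the uniqueness in Lemma 2.3 at $x$, we have $\pi(x^+)=y(t)$.

The arc $\Gamma=y([0,t])$ has length at least $0.8\tau$, and (2.5) holds on it. Hence $\int_\Gamma\mu\,ds\ge0.64\theta>1/32$. The bound on $\|F\|$ follows from (2.4) and (2.5). ∎

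By induction, the iterates up to and including the first one with $h\le1/8$ are admissible. The points $\pi(x_j)$ cut off consecutive arcs of $C(x_0)$. Consequently,

$$\text{at most }32\,\mathcal L_{\varepsilon/2}(x_0)\text{ indices before the first use of Step 1 have }\|F(x_j)\|>\varepsilon. \tag{4.1}$$

**Lemma 4.2.** *Let $x_0\in X\cap S_M$, and suppose that Step 1 is first used at $x_m$. Then it is used at all later iterates, and these converge quadratically to a nonsingular root $x^*$ at which $C(x_0)$ ends. For $j\ge m$,*

$$\|x_j-x^*\|\le(\|F(x_j)\|/K)^{1/2}.$$

*For $0<\varepsilon\le M$, at most $1+\log_2\log_2(4M/\varepsilon)$ indices $j\ge m$ have $\|F(x_j)\|>\varepsilon$.*

*Proof.* Put $h_j=h(x_j)$ and

$$d_j=\|DF(x_j)^{-1}\|\,\|F(x_j)\|=(h_j\|F(x_j)\|/K)^{1/2}.$$

If $h_j\le1/8$, the Newton step has length at most $d_j$, and (A1) gives

$$\|F(x_{j+1})\|\le\tfrac12h_j\|F(x_j)\|,\qquad \|DF(x_{j+1})^{-1}\|\le\frac{\|DF(x_j)^{-1}\|}{1-h_j}.$$

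Hence $h_{j+1}\le h_j^2$ and $d_{j+1}\le d_j/14$, and the inverses stay bounded. So the Newton iterates converge to a nonsingular root $x^*$, necessarily quadratically, and $\|x_j-x^*\|\le\frac{14}{13}d_j$. This gives the distance estimate.

Let $y=\pi(x_m)\in C(x_0)$. By (2.4), (2.5) and Lemma 2.1, $\|F(x_m)\|\le2\|F(y)\|\le2M$. Therefore

$$\|F(x_{m+i})\|\le2M\,8^{1-2^i}\le4M\,2^{-2^i},$$

which gives the count.

It remains to identify $x^*$. Let $\rho=(2\|F(x_m)\|/K)^{1/2}$ and $B=B(x_m,\rho)$. Then $d_m\le\rho/4$, and $B$ contains $x^*$ and $y$. For $0\le t\le1$ consider the map

$$z\mapsto z-DF(x_m)^{-1}\big(F(z)-tF(y)\big).$$

On $B$ its derivative has norm at most $(2h_m)^{1/2}\le1/2$. In particular $DF$ is invertible on $B$. Since $\|F(y)\|\le1.11\|F(x_m)\|$ and $K\rho^2/2=\|F(x_m)\|$, the map sends $B$ into the smaller ball $B(x_m,3.11d_m)$.

So $F(z)=tF(y)$ has a unique solution $z(t)\in B$. It is $C^1$ in $t$, with $z(1)=y$ and $z(0)=x^*$. For $t>0$ it traces a trajectory of $u$ in $\Omega$, in one direction or the other.

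Suppose $\det DF<0$ on $B$. Then $f$ increases along $u$ by (2.1), so $z((0,1])$ is the entire backward trajectory of $y$ in $\Omega$. That trajectory contains $x_0$, where $\det DF>0$, a contradiction. Thus $z((0,1])$ is the forward trajectory of $y$, and $C(x_0)$ ends at $x^*$. ∎

Next we estimate $\nu$. Suppose $\operatorname{rank}DF\ge n-k$ on $Z$, where $1\le k<n$. By (A2) and continuity there are $\beta>0$ and $0<r_0\le M$ with

$$\sigma_{n-k}(x)\ge\beta\quad\text{on }S_{r_0}. \tag{4.2}$$

For $k=n$ we regard (4.2) as void.

**Lemma 4.3.** *Let $1\le k\le n$, let $S_M\subset B(0,R)$, and assume (4.2). Then $\nu(r)\le Cr^{-k/2}$ for $0<r\le M$, where $C$ depends only on $n,k,K,M,R,\beta,r_0$.*

*Proof.* Put $\delta=(r/K)^{1/2}$. Comparison of volumes gives $\nu(r)\le(1+2R/\delta)^n$. This settles the case $k=n$, and also the range $r\ge\min\{r_0,\beta^2/(64K)\}$.

For smaller $r$, cover $S_{r_0}$ by at most $(1+4KR/\beta)^n$ balls $B(c,\beta/(2K))$ with $c\in S_{r_0}$. Fix one of them. Let $\Pi$ be the orthogonal projection onto the span of the last $k$ right singular vectors of $DF(c)$. If $x,x'\in S_r$ lie in this ball and $\xi=x-x'$, then

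$$\beta(\|\xi\|-\|\Pi\xi\|)\le\|DF(c)\xi\|\le2r+\tfrac12\beta\|\xi\| .$$

Hence $\|\xi\|\le2\|\Pi\xi\|+4r/\beta\le2\|\Pi\xi\|+\delta/2$.

So $\delta$-separated points of $S_r$ in the ball have $\delta/4$-separated projections. There are at most $(1+4\beta/(K\delta))^k$ such points. The balls of radius $\delta$ about a maximal $\delta$-separated subset of $S_r$ cover $S_r$, and the lemma follows. ∎

**Theorem 4.4.** *Let $F$ satisfy (A1)–(A3).*

(1) *For every $x_0\in X$ the iteration is well defined, and*

$$d(x_j,C(x_0))\le(\|F(x_j)\|/K)^{1/2}\quad\text{for all }j. \tag{4.3}$$

*If $C(x_0)$ ends at a root $x^*$, then $x_j\to x^*$. The convergence is quadratic if $DF(x^*)$ is invertible.*

(2) *For almost every $x_0\in X$, $F(x_j)\to0$ and $d(x_j,Z)\to0$. For such $x_0$ the sequence converges to a root if $Z$ is totally disconnected.*

(3) *For an $(M,\Lambda)$-start and $0<\varepsilon\le M$,*

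$$\mathbb E\,N_\varepsilon\le1+\log_2\log_2\frac{4M}{\varepsilon}+\frac{32\cdot7^n\Lambda}{n}\sum_{i\ge0,\ 2^{-i}M>\varepsilon/2}\nu(2^{-i}M). \tag{4.4}$$

(4) *For such a start, if $1\le k\le n$ and $\operatorname{rank}DF\ge n-k$ on $Z$, then*

$$\mathbb E\,N_\varepsilon\le C\varepsilon^{-k/2},\qquad 0<\varepsilon\le M,$$

*where $C$ depends only on $\Lambda$ and the constants in Lemma 4.3.*

*Proof.* (1) The iteration is well defined by Lemmas 4.1 and 4.2. Before Step 1 is used, (4.3) follows from $\|x_j-\pi(x_j)\|\le0.15\tau(x_j)$ and (2.4). Afterwards it follows from Lemma 4.2. For $x_0\in X\cap S_M$ and $0<\varepsilon\le M$, that lemma and (4.1) give

$$N_\varepsilon(x_0)\le32\,\mathcal L_{\varepsilon/2}(x_0)+1+\log_2\log_2(4M/\varepsilon). \tag{4.5}$$

Let $C(x_0)$ end at a root $x^*$. If Step 1 is ever used, Lemma 4.2 proves the assertion. Suppose it is not. The sets $\{s;\ f(x(s))\ge\varepsilon\}$ are compact in $[0,L)$, so every $\mathcal L_\varepsilon(x_0)$ is finite. By (4.5), $F(x_j)\to0$. Then $f(\pi(x_j))\to0$ by (2.5), so $\pi(x_j)\to x^*$, and $x_j\to x^*$ by (2.4). In this case $DF(x^*)$ is singular, since otherwise $h(x_j)\to0$ and Step 1 would be used.

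(2) By Theorem 2.4 and (4.5), for almost every $x_0$ all $N_\varepsilon$ are finite. So $F(x_j)\to0$. By (A2) the sequence is bounded and $d(x_j,Z)\to0$. Both kinds of step have length at most $(\|F(x_j)\|/K)^{1/2}$, which tends to zero. The cluster points therefore form a connected subset of $Z$.

(3) Take the mean of (4.5) and use (2.7).

(4) Insert Lemma 4.3 in (4.4) and sum the geometric series. ∎

Part (1) covers the situation of [1, Theorem 4.4]. The same method is faster when the roots are less degenerate.

**Corollary 4.5.** *Assume (A1)–(A3), take an $(M,\Lambda)$-start, and let $\varepsilon\to0$. If $Z$ is finite and $\|F(x)\|\ge c\,d(x,Z)^2$ near $Z$ for some $c>0$, then $\mathbb E\,N_\varepsilon=O(\log(1/\varepsilon))$. If all roots are nonsingular, then $\mathbb E\,N_\varepsilon\le\log_2\log_2(1/\varepsilon)+O(1)$.*

*Proof.* In the first case $S_r$ lies within $(r/c)^{1/2}$ of $Z$ for small $r$, so $\nu$ is bounded on $(0,M]$. In the second case $h\le1/8$ on some $S_{\varepsilon_0}$. Step 2 is then used at most $32\mathcal L_{\varepsilon_0/2}$ times, and this has finite mean. ∎

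## §5. Example

By (4.3), the method stopped at tolerance $\varepsilon$ returns a point $x$ with

$$\|F(x)\|\le\varepsilon,\qquad d(x,C(x_0))\le(\varepsilon/K)^{1/2}. \tag{5.1}$$

We now construct maps on which no algorithm achieves (5.1) at a lower order of cost. An algorithm is given $x_0$, $K$ and $\varepsilon$, and may use random choices. It learns about $F$ only by evaluations. An evaluation may be made at any point, and returns $F$ and all its derivatives that exist there.

For $1\le k\le n$, let $\mathcal F_k(K)$ consist of the maps satisfying (A1) and

$$F(x)=x\ \ (\|x\|\ge3),\qquad \|F(x)\|<3\ \ (\|x\|<3),\qquad \sigma_{n-k}\ge1\ \text{ everywhere}.$$

The last condition is omitted if $k=n$. These maps satisfy (A2), and (A3) with $\bar M=3$.

Let $U=B(4e_1,1/2)$, where $e_1,e_2,\dots$ are the coordinate vectors. For $x_0$ uniform in $U$, Theorem 4.4 applies with $M=R=5$. It shows that our method achieves (5.1) almost surely, with a mean of $O(\varepsilon^{-k/2})$ evaluations, uniformly on $\mathcal F_k(K)$.

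**Theorem 5.1.** *For $n\ge2$ and $1\le k\le n$ there are $K,c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $x_0$ have any distribution on $U$. Suppose an algorithm achieves (5.1) with probability at least $2/3$ for each $F\in\mathcal F_k(K)$. Then its mean number of evaluations is at least $c\,\varepsilon^{-k/2}$ for some $F\in\mathcal F_k(K)$. This $F$ can be taken $C^\infty$, with all basic curves from $U$ ending at a nonsingular root.*

*Proof.* Write $x=(p,z)\in R^k\times R^{n-k}$. Below, $z$ is absent if $k=n$, and $y\in R^{k-1}$ is absent if $k=1$.

*(a) A long tube.* Let $m$ be a large integer. Consider the grid of points

$$a_0(-j_1,j_2,\dots,j_k),\qquad 1\le j_1\le m,\quad 0\le j_2,\dots,j_k<m .$$

Take a polygon that comes from $+\infty$ along the first axis to the corner $-a_0e_1$, and then visits each grid point once by going back and forth along grid edges. Round every right angle with a congruent copy of one fixed smooth convex plane arc of curvature at most $1/4$. The spacing $a_0$ is a large constant, independent of $m$.

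This gives a smooth unit-speed curve $\alpha:(-\infty,\ell]\to R^k$ with $\ell\ge m^k$ and $\alpha(t)=-te_1$ for $t\le1$. Let the columns of $A(t)$ be the parallel orthonormal normal frame that equals $e_2,\dots,e_k$ for $t\le1$. Fix a smooth $g\ge1$ with $g(t)=-t$ for $t\le-2$ and $g(t)=1$ for $t\ge0$. Put

$$T(t,y)=\alpha(t)+g(t)A(t)y,\qquad t\le\ell,\quad \|y\|\le1 .$$

The part $t<0$ is $(-t,g(t)y)$ and lies in $p_1>0$. The part $t\ge0$ is a tube of radius 1 in $p_1\le0$. It consists of straight pieces and copies of one bend, and nonadjacent edges are at least $a_0$ apart. So $T$ is an embedding, and there is $c_1\ge1$, independent of $m$, such that:

- $T$ maps the part $t\ge-2$ into $B(0,c_1m)$;
- $\|(DT)^{-1}\|\le c_1$ everywhere;
- the second derivatives of $T^{-1}$ are bounded by $c_1$ on the part $t\ge-3$.

*(b) The maps.* Fix a smooth $\zeta:R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[3/2,\infty)$. Fix a smooth $\varphi$ supported in $(-1,1)$ with

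$$\varphi(0)=1,\qquad\varphi'(0)>0,\qquad 0\le\varphi<1\ \text{ on }(-1,0).$$

Let $m'=\lfloor\ell/4\rfloor-1$. Put $\varphi_0=0$, and $\varphi_i(t)=\varphi(t-4i)$ for $1\le i\le m'$. Define smooth maps $Y_i:R^k\to R^k$, zero outside the image of $T$, by

$$Y_i(T(t,y))=\zeta(2\|y\|)\,\zeta(t-\ell+3)\,g(t)^2\,\big(1-\varphi_i(t),\ y\big).$$

With $\delta=1/(c_1m)$, let

$$F^{(i)}(p,z)=\Big(p+\zeta(\|p\|)\zeta(\|z\|)\big(\delta^2Y_i(p/\delta)-p\big),\ z\Big).$$

On the part $t\le-2$, writing $p=(p_1,p')$, we have $Y_i(p)=\zeta(2\|p'\|/p_1)\,p_1p$. This is homogeneous of degree two. Together with (a), this shows that the second derivatives of $Y_i$ are bounded independently of $i$ and $m$. So are $Y_i(0)$ and $DY_i(0)$. Hence the maps $\delta^2Y_i(p/\delta)$ have uniformly bounded $C^2$ norms on $\|p\|\le2$, and all $F^{(i)}$ satisfy (A1) with one constant $K=K(n,k)$.

The map $F^{(i)}$ is the identity unless $\|p\|,\|z\|\le3/2$. In that region $\|\delta^2Y_i(p/\delta)\|\le9/4$ for large $m$, so $\|F^{(i)}\|<3$. The last $n-k$ rows of $DF^{(i)}$ are $(0,I)$, so $\sigma_{n-k}\ge1$. Thus $F^{(i)}\in\mathcal F_k(K)$.

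For $i\ge1$, $F^{(i)}$ agrees with $F^{(0)}$ outside the closed set

$$Q_i=\{(\delta T(t,y),z);\ |t-4i|\le1,\ \|y\|\le1,\ z\in R^{n-k}\}.$$

These sets are pairwise disjoint.

*(c) The basic curves.* For $t\le\ell-2$, $\|y\|\le1/2$ and $\|z\|\le1$,

$$F^{(i)}(\delta T(t,y),z)=\big(w(1-\varphi_i(t)),\ wy,\ z\big),\qquad w=w(t,y)\ge\delta^2 . \tag{5.2}$$

Here $w=\delta^2g^2$ for $t\ge-2$. For $t\le-2$, $w=(1-\zeta(\|p\|))\delta g+\zeta(\|p\|)\delta^2g^2$ with $p=\delta T(t,y)$.

Write $x_0\in U$ as $a(1,\eta,\xi)$ with $\eta\in R^{k-1}$ and $\xi\in R^{n-k}$. Then $a\ge7/2$, $\|\eta\|\le1/7$ and $\|a\xi\|\le1/2$. For $i\ge1$ consider the curve

$$y=(1-\varphi_i(t))\eta,\qquad z=w\,(1-\varphi_i(t))\xi,\qquad -a/\delta\le t<4i. \tag{5.3}$$

It starts at $x_0$. Along it $w\le a$, $\|y\|\le1/7$ and $\|z\|\le1/2$, so (5.2) applies and $F^{(i)}$ is a positive multiple of $x_0=F^{(i)}(x_0)$.

Up to a constant invertible matrix, the map $G$ belonging to $x_0$ is

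$$\big(w(y-(1-\varphi_i)\eta),\ \ z-w(1-\varphi_i)\xi\big).$$

On (5.3), its derivative in $(y,z)$ is block triangular with diagonal blocks $wI$ and $I$. So the curve lies in $\Omega$. At $x_0$ the residual decreases along it, so by (2.1) it has the orientation of $u$. As $t\to4i$ it tends to the root $(\delta T(4i,0),0)$, which is nonsingular because $\varphi'(0)\ne0$. Hence (5.3) is $C(x_0)$.

Now choose $m=\lfloor c_2\varepsilon^{-1/2}\rfloor$, with $c_2=c_2(n,k)$ so small that

$$\varepsilon<\delta^2,\qquad(\varepsilon/K)^{1/2}\le\delta/(5c_1).$$

Let $x$ satisfy (5.1) for $F^{(i)}$. Join $x$ by a segment to a nearest point of the closure of (5.3), and lift its $p$-component through $\delta T$. By the bound on $(DT)^{-1}$, the coordinates $(t,y)$ change by at most $1/5$. So $x$ lies in the range of (5.2), with $t\le4i+1/5$. If $t\le4i-1$, then $\|F^{(i)}(x)\|\ge\delta^2>\varepsilon$. Therefore $x\in Q_i$.

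*(d) Counting evaluations.* Suppose the mean number of evaluations is at most $N$ for each $F^{(i)}$, $1\le i\le m'$. By Markov's inequality, on each of these maps the algorithm succeeds within $3N$ evaluations with probability at least $1/3$.

Fix $x_0$ and the random choices. Run the algorithm on $F^{(0)}$, and abandon the run if it asks for more than $3N$ evaluations. The evaluation points and the output, if there is one, meet at most $3N+1$ of the sets $Q_i$. For every other $i$, the truncated run on $F^{(i)}$ is identical, and by (c) it does not succeed.

Taking means gives $m'/3\le3N+1$. Since $m'\ge m^k/4-2$, we obtain $N\ge c\,\varepsilon^{-k/2}$ for small $\varepsilon$. ∎

Thus, for this $K$ and $x_0$ uniform in $U$, the worst-case mean cost of (5.1) on $\mathcal F_k(K)$ has exact order $\varepsilon^{-k/2}$. The method of §3 attains it without being told $k$.

Theorem 5.1 concerns the dependence on $\varepsilon$ in fixed dimension, and it concerns approximate roots that belong to the curve of $x_0$. If any approximate root is acceptable, subdivision methods are also available, and we claim no optimality for that problem.
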